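\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sib}{\bar{\sigma}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}

\title{\bf Posterior Robustness in Contamination Models: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the contamination model for Bayesian linear regression, each response comes either from the regression or from a heavy-tailed density that is free of the parameters. The posterior is known to discard diverging outliers if the data are in general position, the prior for the coefficients is bounded by a suitable product density, and the error scale has enough moments. We replace this sufficient condition by a necessary and sufficient one. It applies to every design and every direction of the outliers, to normal and Student-$t$ regression components, and to hierarchical shrinkage priors of any depth. The condition is expressed by a minimum cut in the prior hierarchy and the rank of a submatrix of the design, and it gives the exact exponent of convergence in total variation. We also characterize robustness that is uniform over all paths of divergence. For a completely arbitrary proper prior, we determine the number of outliers that can be rejected to within one. As an application, two aligned outliers are enough to destroy robustness under the horseshoe prior, even if the contaminating density is log-regularly varying.
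\end{abstract}

\section{Introduction}

The question of when a posterior distribution ignores extreme observations goes back to \cite{dawid1973} and \cite{ohagan1979}; see \cite{op2012} for a review. In regression, most answers concern the model
\begin{align}
y_i \sim f((y_i-x_i^\top\beta)/\sigma)/\sigma, \qquad i=1,\dots,n, \label{eq:scale}
\end{align}
with $\beta\in\Rb^p$ and $\sigma>0$. If $f$ is log-regularly varying and the outliers are not too many, the posterior converges, under suitable priors, to the one based on the non-outliers \citep{desgagne2015,gagnon2020,his2022,hamura2023,gagnon2025}. If $f$ is a Student's $t$-density, each outlier leaves a power of $\sigma$ in the limit \citep{gh2023,gagnon2025}.

\cite{his2024} showed that this trace disappears in the contamination model
\begin{align}
y_i \sim (1-s) f_0((y_i-x_i^\top\beta)/\sigma)/\sigma + s f_1(y_i), \qquad i=1,\dots,n, \label{eq:model}
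\end{align}
a variant of the mixture of \cite{bt1968} in which $s\in(0,1)$ is fixed and $f_1$ contains no parameter. Their main theorem is the closest result to ours. Let $f_0$ be standard normal, and let $f_1(y)$ be at least of order $|y|^{-1-\alpha}$, up to a logarithmic factor. Let $m$ responses diverge as $y_i=a_i+b_i\omega$ with $\omega\to\infty$. Assume that
\begin{align}
\pi(\beta\mid\sigma)\le M\prod_{k=1}^p \frac{\eta(\beta_k/\sigma)}{\sigma}, \qquad
\eta(t)=\frac{|t|^{\kappa-1}}{(1+|t|)^{\kappa+\nu}}, \label{eq:envelope}
\end{align}
where $0<\kappa\le1$ and $\nu,M>0$. Then the posterior is robust provided that
\begin{align}
\nu>\alpha \qquad\text{and}\qquad E[\sigma^{m\alpha+\ep}]<\infty \ \text{ for some } \ep>0. \label{eq:old}
\end{align}
The proof takes the covariates, the non-outlying responses and the $b_i$ to be in general position (``continuous variables'' in their Lemma~1). Their second theorem shows that the order $m\alpha$ of the moment cannot be lowered. More recently, \cite{as2026} proved rejection in a related multivariate model, allowing the outliers to diverge at different speeds. Their prior for the coefficients is damped by a Gaussian factor, so heavy-tailed coefficients do not arise.

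General position is a real restriction. It excludes dummy covariates, and it excludes outliers that share one gross value, such as a code for missing data. An informal calculation shows what can then happen. Take $p=1$ and $x_i=1$, let $m$ responses equal $\omega$, and let the prior density of $\beta$ decay like $|\beta|^{-1-\nu}$. Assigning the outliers to $f_1$ costs a factor $\omega^{-m(1+\alpha)}$. Alternatively, the model can move $\beta$ to $\omega$ and assign all the \emph{non-outliers} to $f_1$. Their contribution is then constant in $\omega$, so the posterior odds of the second explanation are of order
\[
\omega^{m(1+\alpha)-(1+\nu)}.
\]
These odds can diverge under (\ref{eq:old}), however many non-outliers there are.

In this paper we identify all such competing explanations for a large class of hierarchical priors. Theorem~\ref{thm:ray} gives a necessary and sufficient condition for robustness, together with the exact exponent of convergence, without any assumption of general position. It contains the theorem quoted above. It is also stronger for data in general position, since it replaces the moment condition by the exact tail condition and gives sharp thresholds for priors with random global or group scales. It covers polynomial-tailed $f_0$ as well, an extension anticipated without proof in Remark~1 of \cite{his2024}. Theorem~\ref{thm:uniform} gives the corresponding characterization when the outliers may diverge in any manner. Theorem~\ref{thm:any} removes all structural assumptions on the prior.

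Like \cite{bt1968} and \cite{his2024}, we start by expanding the likelihood over allocations to the two components. We then condition on the latent scales and examine, for each level $u$, which scales exceed $u$. The tools for this step are classical: the greedy basis of a matroid \citep{edmonds1971} and the integral of a set function over level sets \citep{lovasz1983}. The principle that the tail of a linear function of heavy-tailed variables depends on how many of them must be large is known in extreme value theory \citep{dfk2019}. Failure caused by aligned outliers was found by \cite{as2026} through a different mechanism, a nearly singular precision matrix.

Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} evaluates the conditions for common priors. The Supplementary Material contains the proofs.

\section{Contamination Models and Exact Conditions for Robustness}\label{sec:main}

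Consider model (\ref{eq:model}) with a fixed, arbitrary $n\times p$ design matrix $X$ whose rows are $x_i^\top$. Write $X_{SJ}$ for the submatrix with rows in $S$ and columns in $J$, and $\col X_{SJ}$ for its column space, which is $\{0\}$ if $J=\emptyset$. Partition $\{1,\dots,n\}$ into non-outliers $\Kc$ and outliers $\Lc$, with $m=|\Lc|\ge1$. The vector $y_\Kc$ is fixed. Let $\Pi$ be a proper prior for $(\beta,\sigma)$, and let $\Pi_y$ and $\Pi_\Kc$ be the posteriors given $y$ and $y_\Kc$. We write $E$ and $E_\Kc$ for expectations under $\Pi$ and $\Pi_\Kc$, and put
\[
D(y)=\sup_{\Theta}|\Pi_y(\Theta)-\Pi_\Kc(\Theta)|,
\]
where $\Theta$ ranges over Borel sets. A \emph{ray} is a path $y=a+b\omega$ with $b_i=0$ for $i\in\Kc$ and $b_i\ne0$ for $i\in\Lc$. The posterior is \emph{robust} along the ray if $D(y)\to0$ as $\omega\to\infty$. Pointwise convergence of the posterior density implies this by Scheff\'e's lemma, and Theorem~\ref{thm:ray} includes the converse.

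The symbol $\asymp$ means that a ratio lies between two positive constants. We assume the following of the two components.
\begin{itemize}
\item[(C1)] For some $\alpha\ge0$ and $\gamma\ge-1$, we have $f_1(y)\asymp 1/G(|y|)$ on $\Rb$, where
\[
G(t)=(1+t)g(1+t), \qquad g(t)=t^\alpha(1+\log t)^{1+\gamma}.
\]
\item[(C2)] Either $f_0(z)\asymp(1+|z|)^{-1-\delta}$ on $\Rb$ for some $\delta\in(0,\infty)$, or $f_0$ is the standard normal density $\phi$, in which case we put $\delta=\infty$.
\end{itemize}
In (C1), Student's $t$-densities have $\alpha>0$ and $\gamma=-1$, and log-Pareto densities have $\alpha=0$ and $\gamma>0$.

To describe the priors, take a finite tree with root $o$ and leaves $1,\dots,p$. Let $\Vc$ be the set of vertices other than $o$, and let $v^-$ be the parent of $v\in\Vc$. Attach to each $v\in\Vc$ a random multiplier $\xi_v\ge0$ that is not almost surely zero. The multipliers are independent of each other and of $\sigma$. A \emph{tree prior} is given by a distribution for $\sigma$, a choice of $\lambda_o=\sigma$ or $\lambda_o=1$, and
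\[
\lambda_v=\lambda_{v^-}\xi_v \quad (v\in\Vc), \qquad
\beta_k\mid\sigma,\xi \sim \mathrm{N}(0,\lambda_k^2) \quad\text{independently for } k=1,\dots,p.
\]
We require the multipliers to have tail indices, in the sense that
\[
P(\xi_v>t)\asymp t^{-\nu_v}, \qquad P(\xi_v<1/t)\asymp t^{-\kappa_v} \qquad\text{for large } t.
\]
Here $\nu_v,\kappa_v\in(0,\infty]$, and an infinite index means that the probability is $O(t^{-N})$ for every $N$. At a leaf we also allow $\kappa_v=0$, which means an atom at zero. If all leaves are children of the root, the coefficients are independent given $\sigma$. One intermediate vertex gives a global-local prior such as the horseshoe \citep{cps2010}, and further vertices give group scales.
\begin{itemize}
\item[(C3)] We have $M^{-1}\Pi'\le\Pi\le M\Pi''$ for some $M>0$ and two tree priors $\Pi',\Pi''$ that share the tree, the indices and the choice of $\lambda_o$. The distribution of $\sigma$ is the same under all three priors and has unbounded support.
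\end{itemize}
This sandwich form admits a fixed nonsingular correlation matrix in the normal layer, as in $g$-priors, because a correlated normal density lies between constant multiples of two spherical ones.

The criterion involves two quantities. The first concerns the error scale:
\[
\psi(t)=g(t)^m\,\Pi(t<\sigma\le2t), \qquad t\ge1.
\]
The second concerns the coefficients. For $U\subset\Vc$ and $J\subset\{1,\dots,p\}$, let
\[
\cut(U)=\sum_{v\in U,\ v^-\notin U}\nu_v+\sum_{v\in\Vc\setminus U,\ v^-\in U}\kappa_v, \qquad
\Gamma(J)=\min_{U:\ U\cap\{1,\dots,p\}=J}\cut(U).
\]
Thus $\Gamma(J)$ is the price, in powers of $\omega$, of raising the scales of exactly the coefficients in $J$ to order $\omega$. For a family $\Ac$ of pairs $(B,J)$ with $\emptyset\ne B\subset\Lc$ and $\emptyset\ne J\subset\{1,\dots,p\}$, define
\begin{align}
\Delta_\Ac=\min\Big[\delta-\alpha,\ \min_{(B,J)\in\Ac}\big\{\Gamma(J)+\rank X_{BJ}-(1+\alpha)|B|\big\}\Big], \label{eq:Delta}
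\end{align}
where an empty minimum is $\infty$. We write $\Delta(b)$ for (\ref{eq:Delta}) with the family
\[
\Ac(b)=\{(B,J): b_B\in\col X_{BJ}\},
\]
in which the covariates $J$ reproduce the direction of the outliers $B$.

Finally, a posterior may fail to exist if too many observations can be interpolated exactly. We measure this by
\[
d=\max\{|S|-\rank X_{SJ} : a_S,b_S\in\col X_{SJ}\},
\]
where $S\subset\{1,\dots,n\}$, $J\subset\{1,\dots,p\}$, and $S=\emptyset$ contributes $0$. We shall assume $E[\sigma^{-d}]<\infty$. For every $X$ and $b$, we have $d=0$ for almost every $a$, and the assumption is then void. An inverse gamma prior for $\sigma^2$ satisfies it for all data.

\begin{thm}\label{thm:ray}
Fix a ray, and assume (C1)--(C3) and $E[\sigma^{-d}]<\infty$. Then $\Pi_\Kc$ and $\Pi_y$ exist for all large $\omega$, and the posterior is robust if and only if
\begin{align}
\lim_{t\to\infty}\psi(t)=0 \qquad\text{and}\qquad \Delta(b)>0. \label{eq:criterion}
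\end{align}
Under (\ref{eq:criterion}), $d\Pi_y/d\Pi_\Kc\to1$ at every $(\beta,\sigma)$, and the Kullback--Leibler divergence $\mathrm{KL}(\Pi_\Kc\,\|\,\Pi_y)$ tends to zero. If in addition $-\log\psi(t)/\log t\to\rho\in[0,\infty]$, then
\begin{align}
\lim_{\omega\to\infty}\frac{-\log D(y)}{\log\omega}=\min\{\rho,\Delta(b)\}. \label{eq:rate}
\end{align}
\end{thm}

Robustness can therefore fail in only three ways. The scale $\sigma$ can absorb all the outliers, the tail of $f_0$ can absorb one of them, or a set of coefficients can fit a subset of them.

The proof that (\ref{eq:criterion}) gives these three modes of convergence uses only the lower bound on $f_1$, the upper bound on $f_0$ and the bound $\Pi\le M\Pi''$. It does not use the support of $\sigma$. For the priors of \cite{his2024} we obtain the following, where $\|\theta\|_0$ counts the nonzero entries of $\theta$.

\begin{cor}\label{cor:product}
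Let $f_0=\phi$. Assume (\ref{eq:envelope}), the lower bound on $f_1$ in (C1), and $E[\sigma^{-d}]<\infty$. The posterior is robust, and its density converges pointwise, if $\psi(t)\to0$ and
\begin{align}
(1+\nu)\|\theta\|_0>(1+\alpha)\,\big|\{i\in\Lc: x_i^\top\theta=b_i\}\big| \qquad\text{for all } \theta\in\Rb^p\setminus\{0\}. \label{eq:sparse}
\end{align}
Both conditions are necessary if the bounds on $f_1$ and $\pi(\beta\mid\sigma)$ can be reversed up to constants and $\sigma$ has unbounded support. For almost every $(X,a_\Kc,b_\Lc)$ and every $a_\Lc$, we have $d=0$ and (\ref{eq:sparse}) is equivalent to $\nu>\alpha$.
\end{cor}

By Markov's inequality, the moment condition in (\ref{eq:old}) implies $\psi(t)\to0$. Hence Corollary~\ref{cor:product} contains Theorem~1 of \cite{his2024}, with general position read as the exclusion of a Lebesgue null set. For a Student's $t$-density $f_1$, the exact condition on the scale is $\Pi(\sigma>t)=o(t^{-m\alpha})$. For a log-Pareto density, $\sigma$ need not have any positive moment.

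Next we let the outliers diverge in an arbitrary way. Put
\[
D_*(\omega)=\sup\big\{D(y): |y_i|\ge\omega \text{ for all } i\in\Lc\big\}.
\]
Let $\Delta_*$ be (\ref{eq:Delta}) for the family $\Ac_*$ of pairs $(B,J)$ such that $X_{BJ}$ has no zero row.

\begin{thm}\label{thm:uniform}
Assume (C1)--(C3) and $E[\sigma^{-n}]<\infty$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $D_*(\omega)\to0$ as $\omega\to\infty$.
\item[\rm(ii)] The posterior is robust along every ray.
\item[\rm(iii)] $\psi(t)\to0$ and $\Delta_*>0$.
\end{itemize}
If they hold and $-\log\psi(t)/\log t\to\rho\in[0,\infty]$, then $-\log D_*(\omega)/\log\omega\to\min\{\rho,\Delta_*\}$.
\end{thm}

The negative moments in Theorems~\ref{thm:ray} and \ref{thm:uniform} are standing assumptions that control exact fits, and we do not claim that their orders are minimal. The assumption $E[\sigma^{-n}]<\infty$ is also made by \cite{his2022} for model (\ref{eq:scale}).

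Our last result allows any proper prior for which $\Pi_\Kc$ exists. Keep the non-outlying data fixed. We say that the model \emph{rejects $m$ outliers} if, for every choice of their $m$ covariate vectors, $\Pi_y$ exists when $\min_{i\in\Lc}|y_i|$ is large and $D_*(\omega)\to0$. For $q\ge0$, consider the condition
\begin{align}
E_\Kc\Big[\Big\{\frac{G(\|\beta\|+\sigma)}{\sigma}\Big\}^{q}\,1(\|\beta\|+\sigma>t_0)\Big]<\infty \qquad\text{for some } t_0>0. \tag{$\mathrm{M}_q$}
\end{align}

\begin{thm}\label{thm:any}
Let $f_0=\phi$, assume (C1), and let $\Pi$ be any proper prior for which $\Pi_\Kc$ exists. If $(\mathrm{M}_m)$ holds, the model rejects $m$ outliers. If the model rejects $m$ outliers, $(\mathrm{M}_{m-1})$ holds. In particular, the model rejects every number of outliers if and only if $(\mathrm{M}_q)$ holds for every $q$.
\end{thm}

Table~\ref{tab:compare} sets the three theorems beside the earlier result.

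\begin{table}[!htbp]
\centering\small
\caption{Robustness results for the contamination model (\ref{eq:model})}\label{tab:compare}
\vspace{6pt}
\begin{tabular}{lllll}\toprule
 & Design & Outlier paths & Prior for $\beta$ & Condition \\ \midrule
\cite{his2024} & generic & generic rays & bound (\ref{eq:envelope}) & sufficient \\
Theorem~\ref{thm:ray} & any & any ray & hierarchical & exact, with rate \\
Theorem~\ref{thm:uniform} & any & all, uniformly & hierarchical & exact, with rate \\
Theorem~\ref{thm:any} & all & all, uniformly & arbitrary & within one outlier \\ \bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}

Throughout this section, $f_0=\phi$ and the standing assumptions of the relevant theorem hold. Suppose first that every square submatrix of the rows $\Lc$ of $X$ is nonsingular, and that $\Gamma(J)=\Gamma_j$ depends only on $j=|J|$. For almost every $b_\Lc$, the family $\Ac(b)$ consists of the pairs with $|B|\le|J|$, whereas $\Ac_*$ contains all pairs. Since $\rank X_{BJ}=|B|\wedge|J|$, we get
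\[
\Delta(b)=\min_{1\le j\le p}\{\Gamma_j-\alpha(j\wedge m)\}, \qquad
\Delta_*=\min_{1\le j\le p}\{\Gamma_j+(j\wedge m)\}-(1+\alpha)m.
\]
If a global scale has upper index $\nu_0$ and the local scales have indices $(\nu_1,\kappa_1)$, then $\Gamma_j=\min\{\nu_1j,\ \nu_0+\kappa_1(p-j)\}$, with $\infty\cdot0=0$. Table~\ref{tab:priors} lists the resulting conditions. There the horseshoe has half-Cauchy global and local scales. The spike-and-slab prior has independent Bernoulli inclusion indicators and a normal slab whose common scale has upper index $\nu$.

\begin{table}[!htbp]
\centering\small
\caption{Exact conditions on the prior for $\beta$, to be combined with $\psi(t)\to0$}\label{tab:priors}
\vspace{6pt}
\begin{tabular}{llll}\toprule
Prior & $\Gamma_j$ & Almost every ray & All paths \\ \midrule
Normal or Laplace & $\infty$ & always & always \\
Independent $t_\nu$ & $\nu j$ & $\nu>\alpha$ & $\nu+1>(1+\alpha)m$ \\
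Multivariate $t_\nu$ & $\nu$ if $j=p$, else $\infty$ & $\nu>\alpha(p\wedge m)$ & $\nu+(p\wedge m)>(1+\alpha)m$ \\
Spike-and-slab & $\nu$ & $\nu>\alpha(p\wedge m)$ & $\nu+1>(1+\alpha)m$ \\
Horseshoe & $j\wedge(1+p-j)$ & $1>\alpha(p\wedge m)$ & $m=1$ and $\alpha<1$ \\ \bottomrule
\end{tabular}
\end{table}

The last row shows how far apart the two notions can be. With a log-Pareto $f_1$ and an inverse gamma prior for $\sigma^2$, the horseshoe posterior discards any number of outliers along almost every ray. It fails for two outliers whose directions $b_i$ are proportional to one covariate. Similarly, a Cauchy prior on the intercept violates (\ref{eq:sparse}) as soon as two of the $b_i$ coincide. General position therefore cannot simply be deleted from the theorem of \cite{his2024}.

Next, let $\sigma^2$ be inverse gamma with shape $A$. Then $\psi(t)\asymp t^{m\alpha-2A}(1+\log t)^{m(1+\gamma)}$, so the condition on the scale is $2A>m\alpha$. The boundary $2A=m\alpha$, which Table~1 of \cite{his2024} leaves open, is not robust. One of their numerical settings has a normal prior, $m=1$, $\alpha=3$, $\gamma=-1$ and $A=2$. There (\ref{eq:rate}) gives $D(y)=\omega^{-1+o(1)}$.

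Finally, neither implication in Theorem~\ref{thm:any} can be reversed. Take $p=1$, a log-normal $\sigma$, an independent $\beta/\sigma\sim t_\nu$, and a Student's $t$-density $f_1$. Then $(\mathrm{M}_q)$ holds exactly when $\nu>q(1+\alpha)$. By Theorem~\ref{thm:uniform}, the model rejects $m$ outliers exactly when $\nu>m(1+\alpha)-1$. This threshold lies strictly between those for $(\mathrm{M}_{m-1})$ and $(\mathrm{M}_m)$.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Basic Lemmas}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\omega$, $y_\Lc$, $(\beta,\sigma)$ or the latent scales. We write $\sib=1\vee\sigma$ and $\log^+t=\log(1\vee t)$. The function $g$ is nondecreasing and satisfies
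\begin{align}
g(1)=1, \qquad g(tu)\le g(t)g(u) \quad (t,u\ge1). \label{eq:submult}
\end{align}
For $0<\delta<\infty$, a change of variables gives
\begin{align}
\int_1^\infty \mathrm{N}(z\mid0,\zeta^2)\,\zeta^{-1-\delta}\,d\zeta
=|z|^{-1-\delta}\int_0^{|z|}t^\delta\phi(t)\,dt\asymp(1+|z|)^{-1-\delta}. \label{eq:pareto}
\end{align}

Define
\[
\ell_i=\frac{1-s}{s}\,\frac{f_0((y_i-x_i^\top\beta)/\sigma)}{\sigma f_1(y_i)}, \qquad
w_S=E\Big[\prod_{i\in S}\ell_i\Big], \qquad
W=\prod_{i\in\Lc}(1+\ell_i)-1.
\]
The posterior $\Pi_\Kc$ exists if and only if $Z=\sum_{S\subset\Kc}w_S$ is finite, and then $d\Pi_\Kc/d\Pi=Z^{-1}\prod_{i\in\Kc}(1+\ell_i)$. In that case $\Pi_y$ exists if and only if $R=E_\Kc[W]$ is finite, and
\begin{align}
R=\frac1Z\sum_{S:\ S\cap\Lc\ne\emptyset}w_S, \qquad \frac{d\Pi_y}{d\Pi_\Kc}=\frac{1+W}{1+R}. \label{eq:R}
\end{align}
Lemma~\ref{lem:tv} reduces the problem to estimating $R$. Lemmas~\ref{lem:gauss} and \ref{lem:upper} give the upper bound, and Lemma~\ref{lem:lower} gives the lower bound.

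\begin{lem}\label{lem:tv}
Suppose that both posteriors exist. Then $D(y)\le R$ and $\mathrm{KL}(\Pi_\Kc\,\|\,\Pi_y)\le R$. If (C2) holds and $\sigma$ has unbounded support, then $D(y)\ge c(1\wedge R)$ whenever $\min_{i\in\Lc}|y_i|$ is large enough.
\end{lem}

\begin{proof}
By (\ref{eq:R}),
\begin{align}
D(y)=\frac{E_\Kc|W-R|}{2(1+R)}, \qquad
\mathrm{KL}(\Pi_\Kc\,\|\,\Pi_y)=\log(1+R)-E_\Kc[\log(1+W)]. \label{eq:tv}
\end{align}
This gives the upper bounds.

For the lower bound, choose sets $\Theta_j=\{\|\beta\|\le M_1,\ t_j\le\sigma\le2t_j\}$, $j=1,2$, of positive prior probability, and hence of positive $\Pi_\Kc$-probability. The ratio $t_2/t_1$ can be taken as large as we wish. If $\delta<\infty$, then on $\Theta_j$ and for large $|y_i|$,
\[
c\,t_j^\delta\le|y_i|^{1+\delta}f_0((y_i-x_i^\top\beta)/\sigma)/\sigma\le C\,t_j^\delta,
\]
with $c$ and $C$ depending only on $f_0$. For a suitable $t_2/t_1$ and all large $|y_i|$, we therefore have $\inf_{\Theta_2}\ell_i\ge2\sup_{\Theta_1}\ell_i$. The same holds for $f_0=\phi$ when $t_2\ge4t_1$, because the ratio of the two sides then tends to infinity.

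Now $W$ is a polynomial in $(\ell_i)_{i\in\Lc}$ with nonnegative coefficients and no constant term, so $\inf_{\Theta_2}W\ge2\sup_{\Theta_1}W$. Hence either $W\le2R/3$ on $\Theta_1$ or $W\ge4R/3$ on $\Theta_2$. In both cases $E_\Kc|W-R|\ge(R/3)\min_j\Pi_\Kc(\Theta_j)$, and (\ref{eq:tv}) applies.
\end{proof}

\begin{lem}\label{lem:gauss}
Fix finitely many vectors $z_j\in\Rb^q$ and a number $N\ge0$. Let $t_j\ge0$ be such that $V=\sum_jt_j^2z_jz_j^\top$ is nonsingular. For $u>0$ and $y\in\Rb^q$, put
\[
F(u)=\operatorname{span}\{z_j:t_j>u\}, \qquad r(u)=\dim F(u), \qquad Q=1+(y^\top V^{-1}y)^{1/2}.
\]
Then, for all $u,u_0>0$,
\begin{align}
\dist(y,F(u))&\le C\,Q\,u, \label{eq:dist}\\
\mathrm{N}(y\mid0,V)&\le C\,Q^{-N}u_0^{-q}\exp\Big\{\int_0^{u_0}(q-r(u))\frac{du}{u}-\int_{u_0}^\infty r(u)\frac{du}{u}\Big\}, \label{eq:density}
\end{align}
where $C$ depends only on the vectors $z_j$ and on $N$.
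\end{lem}

\begin{proof}
Let $e$ be the component of $y$ orthogonal to $F(u)$. By the Cauchy--Schwarz inequality,
\[
\|e\|^4=(e^\top y)^2\le(e^\top Ve)(y^\top V^{-1}y)\le u^2\|e\|^2Q^2\sum_j\|z_j\|^2.
\]
This proves (\ref{eq:dist}).

Go through the vectors in order of decreasing $t_j$, and keep each one that is independent of those already kept. This gives a basis $(z_j)_{j\in I}$ with all $t_j>0$ and $|\{j\in I:t_j>u\}|=r(u)$ for every $u>0$. There are only finitely many bases, so
\[
\det V\ge\det\Big(\sum_{j\in I}t_j^2z_jz_j^\top\Big)\ge c\prod_{j\in I}t_j^2.
\]
Now sum the identity
\[
\log t_j=\log u_0-\int_0^{u_0}1(t_j\le u)\frac{du}{u}+\int_{u_0}^\infty1(t_j>u)\frac{du}{u}
\]
over $j\in I$, and use $\exp\{-(Q-1)^2/2\}\le CQ^{-N}$. This proves (\ref{eq:density}).
\end{proof}

For $\ep>0$ and $t\ge1$, let
\[
H_\ep(t)=t^{-\ep}+\sum_{j=0}^\infty\psi(2^j)\min\{(2^j/t)^\ep,\ t/2^j\}.
\]

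\begin{lem}\label{lem:upper}
Assume the lower bound on $f_1$ in (C1), the upper bound on $f_0$ in (C2), and the bound $\Pi\le M\Pi''$ in (C3). Fix a family $\Ac$ and numbers $c_0>0$ and $d_0\ge0$ with $E[\sigma^{-d_0}]<\infty$. Suppose that $\min_{i\in\Lc}|y_i|\ge1$ and that, for all $S\subset\{1,\dots,n\}$, $\emptyset\ne B\subset\Lc$ and $J\subset\{1,\dots,p\}$,
\begin{align}
\dist(y_S,\col X_{SJ})&\ge c_0 &&\text{if } |S|-\rank X_{SJ}>d_0, \label{eq:H1}\\
\dist(y_B,\col X_{BJ})&\ge c_0\min_{i\in B}|y_i| &&\text{if } (B,J)\notin\Ac. \label{eq:H2}
\end{align}
Then both posteriors exist. If $0<\ep<\Delta_\Ac$, then $R\le C\sum_{i\in\Lc}H_\ep(|y_i|)$, with one constant $C$ for all such $y$.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a normal density.}
Introduce variables $\zeta_1,\dots,\zeta_n\ge1$, independent of each other and of everything else. Let $P(\zeta_i>t)=t^{-\delta}$ for $t\ge1$ if $\delta<\infty$, and let $\zeta_i=1$ otherwise. Write $E''$ for expectation over $\zeta$ and over $(\sigma,\xi)$ under $\Pi''$. Fix $S\ne\emptyset$. Bounding $f_0$ by (\ref{eq:pareto}) and integrating out $\beta$, we get
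\begin{align}
w_S\le C\,\frac{E''[\mathrm{N}(y_S\mid0,V)]}{\prod_{i\in S}f_1(y_i)}, \qquad
V=\sum_{k=1}^p\lambda_k^2X_{S\{k\}}X_{S\{k\}}^\top+\sum_{i\in S}\sigma^2\zeta_i^2e_ie_i^\top, \label{eq:wS}
\end{align}
where the $e_i$ are the unit vectors of $\Rb^S$.

Condition on $(\sigma,\xi,\zeta)$ and apply Lemma~\ref{lem:gauss} with $u_0=\sib$. Put $J_u=\{k:\lambda_k>u\}$ and $S_u=\{i\in S:\sigma\zeta_i\le u\}$. The space $F(u)$ is spanned by the columns in $J_u$ and by the $e_i$ with $i\notin S_u$. Hence
\begin{align}
r(u)=|S\setminus S_u|+\rank X_{S_uJ_u}, \qquad
\dist(y_{S_u},\col X_{S_uJ_u})=\dist(y_S,F(u))\le c_0Q_1u, \label{eq:level}
\end{align}
where $Q_1=C_1Q$ for a constant $C_1\ge1$.

\emph{Step 2: levels below $\sib$.}
For $u<\sigma$, the set $S_u$ is empty and $r(u)=|S|$. For $u<1/Q_1$, (\ref{eq:H1}) and (\ref{eq:level}) give $|S|-r(u)\le d_0$. For all $u$ we have $|S|-r(u)\le n$. Therefore
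\begin{align}
\int_0^{\sib}(|S|-r(u))\frac{du}{u}\le d_0\log^+(1/\sigma)+n\log Q_1. \label{eq:low}
\end{align}
Taking $N=n$ in (\ref{eq:density}) shows that $\mathrm{N}(y_S\mid0,V)\le C(1\vee\sigma^{-d_0})$. So every $w_S$ is finite, and both posteriors exist.

\emph{Step 3: levels above $\sib$.}
From now on, let $B=S\cap\Lc\ne\emptyset$ and fix $\ep_1\in(\ep,\Delta_\Ac)$. Choose finite nonnegative numbers $\nu_v'<\nu_v$, $\kappa_v'<\kappa_v$ and $\delta'<\delta$, except that $\kappa_v'=0$ when $\kappa_v=0$. Let $\cut'$ and $\Gamma'$ be defined with these indices. Since (\ref{eq:Delta}) is a minimum of finitely many finite sums, we can make the choice so that
\begin{align}
\delta'\ge\alpha+\ep_1, \qquad
\Gamma'(J)+\rank X_{B'J}\ge(1+\alpha)|B'|+\ep_1 \quad\text{for all } (B',J)\in\Ac. \label{eq:reduced}
\end{align}
Put
\[
\Xi=\prod_{v\in\Vc}(1\vee\xi_v)^{\nu_v'}(1\wedge\xi_v)^{-\kappa_v'}\prod_{i\in S}\zeta_i^{\delta'},
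\]
where a factor with exponent zero equals one. This variable is independent of $\sigma$, and $E''[\Xi]<\infty$ by the choice of the indices.

For $u>\sib$ we have $\lambda_o<u$, so $U_u=\{v:\lambda_v>u\}$ is a subset of $\Vc$. Its leaves are $J_u$, and so $\Gamma'(J_u)\le\cut'(U_u)$. A vertex $v$ contributes $\nu_v'$ to this cut when $\lambda_{v^-}\le u<\lambda_v$, and it contributes $\kappa_v'$ when $\lambda_v\le u<\lambda_{v^-}$. Almost surely $\lambda_{v^-}>0$, because only leaves may have atoms at zero. The two ranges of $u$ thus have $du/u$-measure $\log^+\xi_v$ and $\log^+(1/\xi_v)$. Likewise, the range $\sib<u<\sigma\zeta_i$ has measure at most $\log\zeta_i$. It follows that
\begin{align}
\int_{\sib}^\infty\big\{\Gamma'(J_u)+\delta'|S\setminus S_u|\big\}\frac{du}{u}\le\log\Xi. \label{eq:Xi}
\end{align}

Let $B_u=\{i\in B:|y_i|>Q_1u\}$. We claim that
\begin{align}
r(u)+\Gamma'(J_u)+\delta'|S\setminus S_u|\ge(1+\alpha)|B_u|+\ep_11(B_u\ne\emptyset). \label{eq:key}
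\end{align}
To see this, put $B'=B_u\cap S_u$. By (\ref{eq:level}), the left side is at least
\[
(1+\delta')|B_u\setminus B'|+\rank X_{B'J_u}+\Gamma'(J_u).
\]
If $B'=\emptyset$, the claim follows from $\delta'\ge\alpha+\ep_1$. If $B'\ne\emptyset$, restricting (\ref{eq:level}) to the coordinates in $B'$ gives
\[
\dist(y_{B'},\col X_{B'J_u})\le c_0Q_1u<c_0\min_{i\in B'}|y_i|.
\]
Then $(B',J_u)\in\Ac$ by (\ref{eq:H2}), and the claim follows from (\ref{eq:reduced}).

Put $\tau_i=|y_i|/\sib$, $Y=\max_{i\in B}|y_i|$ and $\tau=Y/\sib$. Integrate (\ref{eq:key}) over $u>\sib$, using (\ref{eq:Xi}) and $\log^+(t/Q_1)\ge\log^+t-\log Q_1$. This gives
\[
\int_{\sib}^\infty r(u)\frac{du}{u}\ge(1+\alpha)\sum_{i\in B}\log^+\tau_i+\ep_1\log^+\tau-\log\Xi-\{(1+\alpha)m+\ep_1\}\log Q_1.
\]
Insert this and (\ref{eq:low}) into (\ref{eq:density}) with $N=n+(1+\alpha)m+\ep_1$. The powers of $Q$ cancel. Since $\sib^{-|S|}\le\sib^{-|B|}$, we obtain
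\begin{align}
\mathrm{N}(y_S\mid0,V)\le C\,\Xi\,(1\vee\sigma^{-d_0})(1\vee\tau)^{-\ep_1}\prod_{i\in B}\frac{1}{\sib\,(1\vee\tau_i)^{1+\alpha}}. \label{eq:pointwise}
\end{align}

\emph{Step 4: integration over the scales.}
For $i\in B$, (C1) and (\ref{eq:submult}) give $1/f_1(y_i)\le C|y_i|\,g(\sib)\,g(1\vee\tau_i)$. Hence
\[
\frac{1}{\sib\,(1\vee\tau_i)^{1+\alpha}f_1(y_i)}\le C\,g(\sib)\,(1\wedge\tau_i)(1+\log^+\tau_i)^{1+\gamma}.
\]
The logarithms are absorbed by $(1\vee\tau)^{\ep-\ep_1}$, and $f_1(y_i)$ is a positive constant for $i\in\Kc$. So (\ref{eq:wS}) and (\ref{eq:pointwise}) yield
\[
w_S\le C\,E\big[(1\vee\sigma^{-d_0})\,g(\sib)^m\min\{(\sib/Y)^\ep,\ Y/\sib\}\big].
\]
The region $\sigma\le1$ contributes at most $CY^{-\ep}$. By (\ref{eq:submult}), the region $2^j<\sigma\le2^{j+1}$ contributes at most $C\psi(2^j)\min\{(2^j/Y)^\ep,Y/2^j\}$. Thus $w_S\le CH_\ep(Y)$, and summing over $S$ in (\ref{eq:R}) proves the lemma.
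\end{proof}

\begin{lem}\label{lem:lower}
Assume (C1)--(C3) and that $\Pi_\Kc$ exists. Along any ray, $R\ge c\{\psi(\omega)+\omega^{-\Delta(b)}\}$ for all large $\omega$, where $\omega^{-\infty}=0$.
\end{lem}

\begin{proof}
By (C2) we have $f_0\ge c\phi$. By (C1) and (\ref{eq:submult}), $1/f_1(y_i)\ge c\,\omega g(\omega)$ for $i\in\Lc$ and large $\omega$. Let $E'$ denote expectation under $\Pi'$. For every nonempty $B\subset\Lc$, (\ref{eq:R}) gives
\begin{align}
R\ge\frac{w_B}{Z}\ge c\,\{\omega g(\omega)\}^{|B|}E'[\mathrm{N}(y_B\mid0,V)], \qquad
V=\sigma^2I+\sum_{k=1}^p\lambda_k^2X_{B\{k\}}X_{B\{k\}}^\top. \label{eq:lowerstart}
\end{align}
We treat the three causes of failure in turn.

First, take $B=\Lc$. Restrict the expectation to the event that $\omega<\sigma\le2\omega$ and all $\xi_v\le M_1$, where $M_1$ is a large constant. This event has probability at least $c\,\Pi(\omega<\sigma\le2\omega)$. On it, $\omega^2I\le V\le C\omega^2I$, and so $\mathrm{N}(y_\Lc\mid0,V)\ge c\,\omega^{-m}$. Hence $R\ge c\,\psi(\omega)$.

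Second, suppose that $\delta<\infty$. On a fixed compact set of positive prior probability, $\ell_i\ge c\,\omega^{-1-\delta}\omega^{1+\alpha}$ for $i\in\Lc$. Hence $R\ge c\,\omega^{-(\delta-\alpha)}$.

Third, let $(B,J)\in\Ac(b)$ with $\Gamma(J)<\infty$, and let $U$ attain the minimum that defines $\Gamma(J)$. Consider the event that $1/M_1\le\sigma\le M_1$ and that, for each $v\in\Vc$,
\[
\begin{cases}
\omega<\xi_v\le M_1\omega, & \text{if } v\in U,\ v^-\notin U,\\
1/(M_1\omega)\le\xi_v<1/\omega, & \text{if } v\notin U,\ v^-\in U,\ \kappa_v>0,\\
\xi_v=0, & \text{if } v\notin U,\ v^-\in U,\ \kappa_v=0,\\
1/M_1\le\xi_v\le M_1, & \text{otherwise}.
\end{cases}
\]
All indices that enter $\cut(U)$ are finite. For a large enough constant $M_1$, the two-sided tail bounds show that these four requirements have probabilities at least $c\,\omega^{-\nu_v}$, $c\,\omega^{-\kappa_v}$, $c$ and $c$, respectively. By independence, the event has probability at least $c\,\omega^{-\Gamma(J)}$.

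The third case occurs only at leaves. Multiplying along paths from the root, we therefore find on this event that $\lambda_k\asymp\omega$ for $k\in J$ and $\lambda_k\le C$ for $k\notin J$. Thus $cV_0\le V\le CV_0$, where $V_0=I+\omega^2X_{BJ}X_{BJ}^\top$, and
\[
\det V_0\le C\omega^{2\rank X_{BJ}}.
\]
Write $b_B=X_{BJ}\theta$ and $L=(I,\ \omega X_{BJ})$. Then $V_0=LL^\top$ and $y_B=L(a_B^\top,\theta^\top)^\top$. Since $L^\top(LL^\top)^{-1}L$ is an orthogonal projection,
\[
y_B^\top V_0^{-1}y_B\le\|a_B\|^2+\|\theta\|^2.
\]
Consequently $\mathrm{N}(y_B\mid0,V)\ge c\,\omega^{-\rank X_{BJ}}$ on the event. With $g(\omega)\ge\omega^\alpha$, (\ref{eq:lowerstart}) gives
\[
R\ge c\,\omega^{(1+\alpha)|B|-\Gamma(J)-\rank X_{BJ}}.
\]
The largest of these finitely many bounds proves the lemma.
\end{proof}

\section{Proofs of Theorem \ref{thm:ray} and Corollary \ref{cor:product}}

\begin{proof}[Proof of Theorem \ref{thm:ray}]
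We check the hypotheses of Lemma~\ref{lem:upper} for large $\omega$, with $\Ac=\Ac(b)$ and $d_0=d$. Let $|S|-\rank X_{SJ}>d$. If $b_S\notin\col X_{SJ}$, the distance in (\ref{eq:H1}) tends to infinity. Otherwise $a_S\notin\col X_{SJ}$ by the definition of $d$, and the distance is a positive constant. If $(B,J)\notin\Ac(b)$, the distance in (\ref{eq:H2}) is at least $c\,\omega$, whereas $|y_i|\le C\omega$. So both hypotheses hold for some $c_0>0$, and the posteriors exist.

Suppose that (\ref{eq:criterion}) holds, and fix $0<\ep<\Delta(b)$. The weights $\min\{(2^j/t)^\ep,t/2^j\}$ have a sum over $j$ that is bounded in $t$, and each weight tends to zero as $t\to\infty$. Since $\psi(2^j)\to0$, it follows that $H_\ep(t)\to0$. Lemma~\ref{lem:upper} gives $R\to0$, and Lemma~\ref{lem:tv} gives convergence in total variation and in Kullback--Leibler divergence. Since $\delta>\alpha$, we also have $W\to0$ at each $(\beta,\sigma)$, so $d\Pi_y/d\Pi_\Kc\to1$ by (\ref{eq:R}). Up to this point only the one-sided assumptions of Lemma~\ref{lem:upper} have been used.

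Conversely, Lemmas~\ref{lem:tv} and \ref{lem:lower} give
\begin{align}
D(y)\ge c\min\{1,\ \psi(\omega)+\omega^{-\Delta(b)}\} \label{eq:Dlower}
\end{align}
for large $\omega$. Hence robustness implies (\ref{eq:criterion}).

It remains to prove (\ref{eq:rate}). By (\ref{eq:Dlower}), the upper limit of $-\log D(y)/\log\omega$ is at most $\min\{\rho,\Delta(b)\}$. If $\rho=0$, this suffices because $D(y)\le1$. Otherwise, take any $0<\ep_0<\ep<\min\{\rho,\Delta(b)\}$. Then $\psi(2^j)\le C2^{-j\ep_0}$, and summing two geometric series gives
\begin{align}
H_\ep(t)\le t^{-\ep}+Ct^{-\ep}\sum_{j:\,2^j\le t}2^{j(\ep-\ep_0)}+Ct\sum_{j:\,2^j>t}2^{-j(1+\ep_0)}\le Ct^{-\ep_0}. \label{eq:Hrate}
\end{align}
So $D(y)\le C\omega^{-\ep_0}$. Letting $\ep_0$ increase to $\min\{\rho,\Delta(b)\}$ proves (\ref{eq:rate}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:product}]
We first show that $\eta$ is within constant factors of a normal scale mixture whose scale has upper index $\nu$. For $\kappa=1$, this is (\ref{eq:pareto}). For $\kappa<1$, give the scale a density proportional to $\eta$ on $(0,\infty)$. The mixture density at $t\ne0$ is then proportional to
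\[
\int_0^\infty u^{-1}\phi(1/u)\,\eta(tu)\,du.
\]
The ratio $\eta(tu)/\eta(t)$ lies between $u^{\kappa-1}$ and $u^{-1-\nu}$, and both are integrable against $u^{-1}\phi(1/u)$. So the integral is $\asymp\eta(t)$.

Theorem~\ref{thm:ray} therefore applies, in its one-sided form for sufficiency, with $\lambda_o=\sigma$ and all leaves attached to the root. For this tree, $\Gamma(J)=\nu|J|$.

We next show that $\Delta(b)>0$ is equivalent to (\ref{eq:sparse}). Let $B(\theta)=\{i\in\Lc:x_i^\top\theta=b_i\}$. Given $(B,J)\in\Ac(b)$, represent $b_B$ by linearly independent columns of $X_{BJ}$. This gives $\theta\ne0$ with $B\subset B(\theta)$ and $\|\theta\|_0\le\rank X_{BJ}\le|J|$. Conversely, if $B(\theta)\ne\emptyset$, then $B(\theta)$ and the support of $\theta$ form a pair in $\Ac(b)$ of rank at most $\|\theta\|_0$. Hence
\[
\Delta(b)=\min_{\theta:\ B(\theta)\ne\emptyset}\{(1+\nu)\|\theta\|_0-(1+\alpha)|B(\theta)|\},
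\]
which proves the equivalence.

Finally, for almost every $X$, all square submatrices are nonsingular. Fix such an $X$. Then $|S|>\rank X_{SJ}$ only if $|S|>|J|$. In that case $\col X_{SJ}$ contains no unit vector $e_i$, because deleting row $i$ leaves a matrix of full column rank. For almost every $(a_\Kc,b_\Lc)$ we thus have $a_S\notin\col X_{SJ}$ when $S\subset\Kc$, and $b_S\notin\col X_{SJ}$ when $S$ meets $\Lc$. It follows that $d=0$ and that $|B(\theta)|\le\|\theta\|_0$ for all $\theta$. Any one outlier can be fitted with $\|\theta\|_0=1$, so (\ref{eq:sparse}) is equivalent to $\nu>\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:uniform}}

\begin{proof}
We first show that $\Delta_*=\min_b\Delta(b)$. Since $b_i\ne0$ on $\Lc$, we have $\Ac(b)\subset\Ac_*$ for every $b$. Conversely, let $(B,J)\in\Ac_*$. Finitely many hyperplanes do not cover $\Rb^J$, so $X_{BJ}\theta$ has no zero entry for some $\theta$. Setting $b_B=X_{BJ}\theta$ and $b_i=1$ on $\Lc\setminus B$ gives $(B,J)\in\Ac(b)$.

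Clearly (i) implies (ii). Since $d\le n$ for every ray, Theorem~\ref{thm:ray} and the identity just proved show that (ii) implies (iii).

Now apply Lemma~\ref{lem:upper} with $\Ac=\Ac_*$, $d_0=n$ and $c_0=1$. Hypothesis (\ref{eq:H1}) is void. If $(B,J)\notin\Ac_*$, some coordinate $i\in B$ vanishes on all of $\col X_{BJ}$, so the distance in (\ref{eq:H2}) is at least $|y_i|$. The lemma therefore applies to every $y$ with $\min_{i\in\Lc}|y_i|\ge1$. Under (iii), it gives
\[
D_*(\omega)\le C\sup_{t\ge\omega}H_\ep(t) \qquad (\omega\ge1,\ 0<\ep<\Delta_*).
\]
The right side tends to zero, as in the proof of Theorem~\ref{thm:ray}. This proves (i).

The same inequality and (\ref{eq:Hrate}) give $D_*(\omega)\le C\omega^{-\ep_0}$ for every $0<\ep_0<\min\{\rho,\Delta_*\}$. For the opposite bound, take a ray with $a_\Lc=0$ and $\Delta(b)=\Delta_*$, rescaled so that $\min_{i\in\Lc}|b_i|=1$. Along it $D_*(\omega)\ge D(y)$, and (\ref{eq:rate}) applies.
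\end{proof}

\section{Proof of Theorem \ref{thm:any}}

\begin{proof}
Put $\tau=\|\beta\|+\sigma$ and $T=G(\tau)/\sigma\ge1$. The function $G$ is increasing, and (\ref{eq:submult}) gives
\begin{align}
G(ut)\le u\,g(u)\,G(t) \qquad (u\ge1,\ t\ge0). \label{eq:G}
\end{align}
Since $f_0=\phi$, we have $W\to0$ at every $(\beta,\sigma)$ as $\min_{i\in\Lc}|y_i|\to\infty$.

Suppose that $(\mathrm{M}_m)$ holds. With $z_i=(y_i-x_i^\top\beta)/\sigma$, we have $|y_i|\le C(1+|z_i|)\tau$. By (C1) and (\ref{eq:G}),
\[
\ell_i\le C\,\phi(z_i)(1+|z_i|)\,g(1+|z_i|)\,T\le CT.
\]
Hence $W\le CT^m$, which is $\Pi_\Kc$-integrable on $\{\tau>t_0\}$. On $\{\tau\le t_0\}$ and for large $|y_i|$, we have $|z_i|\ge|y_i|/(2\sigma)$. The function $\sigma\mapsto\sigma^{-1}\phi(y_i/(2\sigma))$ increases on $(0,|y_i|/2]$, so on this set
\[
\ell_i\le C\,G(|y_i|)\,t_0^{-1}\phi(y_i/(2t_0))\le C.
\]
Thus, once $\min_{i\in\Lc}|y_i|$ is large, $W$ is bounded by an integrable function that does not depend on $y_\Lc$. In particular, $\Pi_y$ exists. By dominated convergence, $R\to0$ along every sequence with $\min_{i\in\Lc}|y_i|\to\infty$. Lemma~\ref{lem:tv} then gives $D_*(\omega)\to0$.

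Conversely, suppose that the model rejects $m$ outliers. Fix $k\in\{1,\dots,p\}$. Give every outlier the $k$th unit vector as its covariate and the same response $t$. By (\ref{eq:tv}),
\[
D(y)\ge\frac{R}{4(1+R)}\,\Pi_\Kc(W\le R/2).
\]
As $|t|\to\infty$ we have $D(y)\to0$ and $W\to0$ pointwise, and this forces $R\to0$. Since $W\ge\prod_{i\in\Lc}\ell_i$, there is $t_1>0$ such that
\[
G(|t|)^m\,E_\Kc\big[\sigma^{-m}\phi((t-\beta_k)/\sigma)^m\big]\le C \qquad (|t|\ge t_1).
\]
Divide by $G(|t|)$ and integrate over $|t|\ge t_1$. The result is finite, because $1/G(|t|)\asymp f_1(t)$.

Now exchange the two integrals by Tonelli's theorem. Put $\tau_k=|\beta_k|+\sigma$. On the event $\{\tau_k\ge t_1\}$, keep only the values $t=\beta_k\pm\sigma z$ with $1\le z\le2$, taking the plus sign if $\beta_k\ge0$ and the minus sign otherwise. These values satisfy $|t|\ge\tau_k$ and fill an interval of length $\sigma$. Hence
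\[
\phi(2)^m\,E_\Kc\big[\{G(\tau_k)/\sigma\}^{m-1}1(\tau_k\ge t_1)\big]<\infty.
\]
Finally, $\tau\le\sqrt p\,\max_k\tau_k$. Summing over $k$ and using (\ref{eq:G}) gives $(\mathrm{M}_{m-1})$ with $t_0=\sqrt p\,t_1$. The last assertion of the theorem follows from the two implications, because $T\ge1$.
\end{proof}

\end{document}
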